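# Round-Robin Best Responses in Symmetric Capacitated Matroid Games and the Tower of Hanoi

Claude

*Autonomous unpublished manuscript*

## Abstract

In a symmetric congestion game on parallel links, one round of best responses reaches a pure Nash equilibrium. Fujishige, Goemans, Harks, Peis, and Zenklusen (2015) explained this by M-convexity. We ask how many rounds are needed when each of the $n$ players needs a base of a common matroid. The resources are arbitrarily many copies of the matroid elements, with fixed prices and hard capacities. The players start from a feasible configuration, move in a fixed cyclic order, and break ties in favor of the resources they hold. For every fixed connected matroid of rank $r$, we show that the worst-case number of rounds is $(1+o(1))(\log_2 n)^{r-1}/(r-1)!$. The proof rests on a two-way correspondence with a Tower of Hanoi puzzle played on the matroid. If the matroid is replaced by a fixed M-convex cost function, the worst-case number of rounds is at most polylogarithmic in $n$ when the function is affine on its effective domain, and at least linear otherwise.

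**Keywords:** Congestion games, best-response dynamics, matroid, M-convex function, Tower of Hanoi

## 1. Introduction

Best-response dynamics in congestion games always terminates [13], but it may take exponentially many steps [2]. At the other extreme, Fotakis [7] proved that in a symmetric game on an extension-parallel network, and in particular on parallel links, it is enough to let every player respond once. Fujishige, Goemans, Harks, Peis, and Zenklusen [9] identified this single round with a greedy algorithm for M-convex functions that extends the one of Dress and Wenzel [6]. In their argument each player controls one unit of an integer vector. What becomes of the single round when each player controls $r$ units that must form a base of a matroid?

The closest result we know is due to Ackermann, Röglin, and Vöcking [2]. In a matroid congestion game with $n$ players, $m$ resources, and rank $r$, every best-response sequence has $O(n^2mr)$ steps. This gives no bound sublinear in $n$ on the number of rounds, and for load-dependent costs no such bound exists even in rank two (Remark 1). We consider congestion in the form of hard capacities, where a resource has a fixed price until it is used up.

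For these games we determine the worst-case number of rounds asymptotically, including the leading constant. The players share one matroid, start from a feasible configuration, move in a fixed cyclic order, and keep as many of their resources as a best response allows. If the resources are priced copies of the elements of a fixed connected matroid of rank $r$, the answer is
$$(1+o(1))\,\frac{(\log_2 n)^{r-1}}{(r-1)!},$$
whatever the matroid is. The single round for parallel links is the case $r=1$. For fixed rank, an exact equilibrium is thus reached after $O(n\log^{r-1}n)$ turns, independently of the number of resources. We also characterize the M-convex cost functions for which a sublinear number of rounds suffices.

The formula comes from the Tower of Hanoi. Rounds correspond to disks, players to moves, and matroid elements to pegs. When the matroid is a circuit, we obtain the classical puzzle with $r+1$ pegs. For that puzzle Frame [8] and Stewart [14] gave a recursive solution. Szegedy [15] found the order of magnitude of the logarithm of the optimal number of moves, and Chen and Shen [5] found its leading constant (see [4, 10] for refinements). We carry the Frame–Stewart recursion over to all connected matroids. Using a potential argument, we also extend the asymptotic bound of Chen and Shen to all matroids of rank $r$, where the number of pegs is unbounded.

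Section 2 defines the games and states the main theorem. Section 3 introduces the puzzle and proves the correspondence. The lower and upper bounds on the number of rounds are proved in Sections 4 and 5. Section 6 treats M-convex cost functions. Throughout, $\log$ means $\log_2$.

## 2. Capacitated Congestion Games

Let $M$ be a matroid of rank $r\ge1$ on a finite set $W$, and let $\rho$ be the largest rank of a connected component of $M$. We use the following standard facts (see [12]).

**(F1)** For bases $P,Q$ and $b\in P\setminus Q$ there is $a\in Q\setminus P$ such that $P-b+a$ and $Q-a+b$ are bases.

**(F2)** If $Q$ is a minimum-weight base of a set $S$, then every $c\in S$ is spanned by the elements of $Q$ whose weight is at most that of $c$.

**(F3)** The complements of the hyperplanes are the cocircuits. The cocircuits of a matroid are those of its components. Any two elements, equal or not, of a connected matroid of positive rank lie in a common cocircuit.

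A *capacitated game of type $M$* is a tuple $\Gamma=(N,A,\sigma,p)$, where

(a) $N=\{1,\dots,n\}$ is the set of players,

(b) $A$ is a finite set of resources,

(c) each resource $a\in A$ has a *type* $\sigma(a)\in W$ and a *price* $p(a)\ge0$.

A *strategy* is a set $P\subseteq A$ that $\sigma$ maps bijectively onto a base of $M$. Its cost is $p(P)=\sum_{a\in P}p(a)$. The strategies are the bases of a matroid on $A$, obtained by replacing each element of $M$ by its copies. A *configuration* is a tuple $(P_i\mid i\in N)$ of pairwise disjoint strategies. A resource that lies in no $P_i$ is *free*.

This is the symmetric congestion game with $c_a(1)=p(a)$ and prohibitive cost $c_a(\ell)$ for $\ell\ge2$. A resource of capacity $u$ is represented by $u$ resources of the same type and price. Hence the model covers all symmetric matroid congestion games whose costs are constant up to a capacity. For example, if $M$ is the graphic matroid of a connected graph, every player leases a spanning tree, and each edge offers a supply of links at various prices.

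We repeat the one-round procedure of [7, 9].

**Procedure(Round_Robin)**

1. Start from any configuration $(P_i\mid i\in N)$.
2. For $i=1,2,\dots,n$ do the following.
   Let $F$ be the set of free resources.
   Among the cheapest strategies $Q\subseteq P_i\cup F$, choose one that maximizes $|Q\cap P_i|$.
   Put $P_i\leftarrow Q$.
3. If some strategy has changed in Step 2, repeat Step 2. Otherwise return the configuration.

An execution of Step 2 is a *round*. Player $i$'s part in round $t$ is *turn* number $(t-1)n+i$, and the resources in $P_i\cup F$ are *available* at that turn. The tie-breaking rule is in the spirit of the lazy best responses of [3], and it is vacuous when the prices are distinct. Under this rule a player moves only if its cost strictly decreases.

A round is *active* if some player moves in it. After the last active round the configuration is a pure Nash equilibrium. Let $R_M(n)$ be the largest number of active rounds over all games of type $M$ with $n$ players and all executions of the procedure.

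**Theorem 1.** *Let $M$ be a fixed matroid whose components have largest rank $\rho\ge1$. Then, as $n\to\infty$,*
$$R_M(n)=(1+o(1))\,\frac{(\log n)^{\rho-1}}{(\rho-1)!}. \tag{1}$$
*The error term is bounded in terms of $\rho$ and $n$ alone.*

**Remark 1.** Symmetry, the fixed order, and the fixed prices are all needed.

(i) *Different strategy sets.* Let $a_1,\dots,a_{n+1}$ have decreasing prices. Player $i$ may use $a_i$ or $a_{i+1}$ and starts on $a_i$. Then $n$ rounds are active.

(ii) *Orders that change between rounds.* Let $M$ be the uniform matroid of rank two on $\mathbb Z/3\mathbb Z$. Player $i$ holds a resource of type $i+1$ and price $0$, and one of type $i$ and price $i$. One resource of type $0$ and price $0$ is free. In round $t$ let players $3t-2,3t-1,3t$ move in this order, and give each player $i>3t$ its turn while the free resource has type $i+1$. The players who moved in earlier rounds never move again. Then $\lfloor n/3\rfloor$ rounds are active.

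(iii) *Load-dependent costs.* Let $n=2k$, and let every player choose two of the shared resources $1,2,3,4$. For positive loads put $c_1\equiv1$ and $c_2\equiv3$. Put $c_3(\ell)=c_4(\ell)=0$ for $\ell\le k$ and $c_3(k+1)=2$, and let all other values of $c_3,c_4$ be $4$. Players $1,\dots,k$ start on $\{1,2\}$ and the others on $\{3,4\}$. In round $t\le k$, player $t$ moves to $\{1,3\}$, player $k+t$ moves to $\{1,4\}$, and nobody else moves.

## 3. The Tower of Hanoi on a Matroid

Regard the elements of $M$ as pegs. There are disks $1,\dots,T$, numbered from the smallest, and each lies on some peg. The only rule is the following.

**(H)** Disk $t$ may be moved from peg $u$ to peg $v$ if some hyperplane of $M$ contains the pegs of all smaller disks and contains neither $u$ nor $v$.

We allow $u=v$ and count this as a move. If $M$ is a circuit with $r+1$ elements, its hyperplanes are the complements of pairs. For $u\neq v$, rule (H) is then the classical rule with $r+1$ pegs.

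A *play* is an initial placement of the disks together with a sequence of moves. It is *essential* if every disk is moved. It is *spiral* if it is essential and, for each $t<T$, disk $t$ ends on the peg on which disk $t+1$ starts. By (F3), a play on a component of $M$ is also a play on $M$.

The next lemma shows how hyperplanes arise in the game.

**Lemma 2.** *Suppose that at some turn a player moves from $P$ to $Q$. Let $b\in P\setminus Q$, and let $H$ be the hyperplane spanned by $\sigma(P-b)$.*

(a) *There is $a\in Q\setminus P$ with $p(a)<p(b)$ and $\sigma(a),\sigma(b)\notin H$.*

(b) *If $c$ was available at an earlier turn of the same player and $p(c)<p(b)$, then $\sigma(c)\in H$.*

(Proof) Choose $a$ by (F1). Since $P$ and $P-b+a$ are strategies, $\sigma(a),\sigma(b)\notin H$. The strategy $Q-a+b$ consists of available resources and has more in common with $P$ than $Q$ has. It must therefore cost more than $Q$, which gives (a).

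For (b), consider the flat spanned by those of the player's resources that have price at most $p(c)$. By (F2), it contains $c$ after the earlier turn. By (F2) again it never shrinks, since the player's own resources are always available to it. As $p(b)>p(c)$, the set $P-b$ spans $c$. □

We now trace a vacancy through the dynamics. Vacancies have been traced as tokens before, for example in singleton games [1].

**Theorem 3.** *Let $T\ge1$.*

(a) *Suppose that round $T$ is active in a game of type $M$ with $n$ players. Then some component of $M$ has a spiral play with $T$ disks and $k$ moves, where $k\le\rho n$ and $k$ is less than the number of distinct prices.*

(b) *Suppose that $M$ has a spiral play with $T$ disks and $k$ moves. Then there is a game of type $M$ with $k$ players and $k+1$ distinct prices, together with an initial configuration, in which round $T$ is active.*

(Proof) (a) Take a resource $b$ released in round $T$, and obtain $a$ from Lemma 2. If $a$ had been free from the start until that turn, stop. Otherwise go back to the last earlier turn at which $a$ was released, and apply Lemma 2 with $a$ in the role of $b$. Continue in this way.

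We obtain turns $\tau_1<\dots<\tau_k$ with $\tau_k$ in round $T$, and resources $a_0,\dots,a_k$ with
$$p(a_0)<p(a_1)<\dots<p(a_k). \tag{2}$$
Put $\tau_0=0$ and $\tau_{k+1}=\infty$. The resource $a_{j-1}$ is free between turns $\tau_{j-1}$ and $\tau_j$. At turn $\tau_j$ the mover takes $a_{j-1}$ and releases $a_j$. Let $H_j$ be the corresponding hyperplane, so that $\sigma(a_{j-1}),\sigma(a_j)\notin H_j$.

Define $z(\tau)=a_j$ for $\tau_j\le\tau<\tau_{j+1}$. For $1\le\tau\le\tau_k$, both $z(\tau-1)$ and $z(\tau)$ are available at turn $\tau$. Hence (2) and Lemma 2(b) give, for $j=1,\dots,k$,
$$\sigma(z(\tau-1)),\ \sigma(z(\tau))\in H_j\qquad(1\le\tau<\tau_j,\ \ \tau\equiv\tau_j \bmod n). \tag{3}$$
If $\tau_j-n>\tau_{j-1}$, then (3) with $\tau=\tau_j-n$ gives $\sigma(a_{j-1})\in H_j$, which is false. Thus $\tau_j-\tau_{j-1}\le n$ for $j=1,\dots,k$, and each of the rounds $1,\dots,T$ contains some $\tau_j$.

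Place disk $t$ on peg $\sigma(z((t-1)n))$. The play has stages $i=1,\dots,n$. In stage $i$, for each $j$ and $t$ with $\tau_j=(t-1)n+i$, move disk $t$ from $\sigma(a_{j-1})$ to $\sigma(a_j)$. Throughout this stage, a disk $s<t$ lies on $\sigma(z(\tau-1))$ or $\sigma(z(\tau))$, where $\tau=(s-1)n+i$. By (3), the hyperplane $H_j$ makes the move legal. Every disk is moved, and disk $t$ ends on $\sigma(z(tn))$. The play is therefore spiral.

By (F3), all the pegs $\sigma(a_j)$ lie in one component, and the play is a play on that component. By (2), there are more than $k$ distinct prices.

Finally, consider the indices $j$ for which $\tau_j$ is a turn of one fixed player. By (3), $H_j$ contains $\sigma(a_{l-1})$ for each earlier such index $l$, but it does not contain $\sigma(a_{j-1})$. These elements are thus distinct and independent, so there are at most $\rho$ of them. Hence $k\le\rho n$.

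(b) Let the $i$th move take disk $t_i$ from $u_i$ to $v_i$, with hyperplane $H_i$. Give player $i$ a set $I_i$ of $r-1$ new resources of price $0$ whose types form a base of $H_i$. Give it also a new resource $b_i$ of type $v_i$ and price $(t_i-1)k+i$. Add one free resource of price $0$ whose type is the initial peg of disk $1$.

We prove the following by induction on $\tau=(t-1)k+i\le Tk$. Just before turn $\tau$, the unique free resource $a$ has price less than $\tau$, and its type is the peg of disk $t$ just before the $i$th move. Moreover, the price of the free resource has never decreased, and a player has moved exactly at those earlier turns $(t',i')$ with $t'=t_{i'}$.

- If $t<t_i$, then $\sigma(a)\in H_i$. Every strategy within $I_i+b_i+a$ contains $b_i$, so the player stays.
- If $t=t_i$, then $\sigma(a)=u_i\notin H_i$, so $I_i+a$ is a strategy. It is the unique best response, since $b_i$ is strictly the most expensive available resource. The player releases $b_i$, which has type $v_i$ and price $\tau$.
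- If $t>t_i$, then none of the player's resources costs more than $a$, so the player stays.

This preserves the assertion within a round. The spiral condition carries it to the next round. Since every disk is moved, rounds $1,\dots,T$ are active. □

In particular, the least number of distinct prices that permits $T$ active rounds is exactly one more than the length of a shortest spiral play with $T$ disks.

## 4. Games with Many Rounds

The Frame–Stewart recursion [8, 14] parks the small disks on a spare peg and moves the large ones without that peg. On a matroid, this amounts to contracting the spare peg. We need the contraction to remain connected.

**Lemma 4.** *Let $M$ be connected of rank $r\ge2$, and let $u,v\in W$. Then there is a flat $C$ of rank one such that $u,v\notin C$ and $M/C$ is connected.*

(Proof) By (F3), some hyperplane $H$ avoids $u$ and $v$. The matroid $M/H$ is loopless of rank one, and hence connected. Let $Z\subseteq H$ be a minimal flat of positive rank such that $M/Z$ is connected. Suppose that its rank $s$ is at least two.

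Since $M$ is connected, $W\setminus Z$ has rank at least $r-s+1$. Hence there is a flat $Z'\subset Z$ of rank $s-1$ such that $(W\setminus Z)\cup Z'$ spans $M$.

In $M/Z'$ the set $X=Z\setminus Z'$ is a parallel class, so it lies in one component $K$. The complement of $X$ spans $M/Z'$, so $K\ne X$. Then $K\setminus X$ is a nonempty separator of the connected matroid $(M/Z')/X=M/Z$, and it must equal $W\setminus Z$. Thus $M/Z'$ is connected, contrary to the minimality of $Z$. We can therefore take $C=Z$. □

**Theorem 5.** *Let $M$ be connected of rank $r\ge1$, let $u,v\in W$, and let $h\ge0$ be an integer. Then a tower of $T=\binom{h+r-1}{r-1}$ disks can be taken from $u$ to $v$ by an essential play in which each disk is moved at most $2^h$ times.*

(Proof) We use induction on $h+r$. If $h=0$ or $r=1$, then $T=1$, and one move suffices by (F3). Otherwise take $C$ from Lemma 4, pick $w\in C$, and write
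$$T=T_1+T_2,\qquad T_1=\binom{h+r-2}{r-1},\quad T_2=\binom{h+r-2}{r-2}.$$

First take the $T_1$ smallest disks from $u$ to $w$, using the assertion for $M$ and $h-1$. Next take the other $T_2$ disks from $u$ to $v$, using the assertion for $M/C$ and $h$. These moves are legal in $M$, because the union of $C$ with a hyperplane of $M/C$ is a hyperplane of $M$ containing $w$. Finally take the $T_1$ smallest disks from $w$ to $v$, again using the assertion for $M$ and $h-1$. □

For $u=v$ this play is spiral. Apply Theorem 5 to a component of rank $\rho$, and then apply Theorem 3(b). We may add players who hold their own strategies of cost $0$, since they never move. Hence, for every matroid $M$ of positive rank,
$$R_M(n)\ge\binom{h+\rho-1}{\rho-1}\qquad\text{whenever}\quad n\ge2^h\binom{h+\rho-1}{\rho-1}. \tag{4}$$

The binomial coefficient lies between $h^{\rho-1}/(\rho-1)!$ and $(h+1)^{\rho-1}$. Taking $h=\lfloor\log n-(\rho-1)\log(1+\log n)\rfloor$ for large $n$ proves the lower bound in Theorem 1.

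**Remark 2.** With $h=\rho-1$ and $n=8^{\rho-1}$, inequality (4) gives $R_M(n)\ge n^{1/3}$. So no polylogarithmic bound holds uniformly in the rank.

## 5. An Upper Bound on the Number of Rounds

Following Szegedy [15], we count how many disks can be moved at all. For $k\ge1$, let $D_r(k)$ be the largest number of disks in an essential play with at most $k$ moves on a matroid of rank at most $r$. Then $D_r(k)\le k$, $D_0(k)=0$, and $D_1(k)=1$. Theorem 3(a) gives
$$R_M(n)\le D_\rho(\rho n). \tag{5}$$

Deleting disks together with their moves leaves a play. Hence at most $D_r(k)$ disks are moved in any play with at most $k$ moves on a matroid of rank at most $r$. Also, no disk of an essential play ever lies on a loop, since loops belong to all hyperplanes.

**Lemma 6.** *Consider a play with at most $m$ moves on a matroid $M$ of rank at most $r$. Suppose that the pegs of some unmoved disks among $1,\dots,t$ span a flat $Z$ of rank $j$. Then every moved disk larger than $t$ stays outside $Z$ throughout, and there are at most $D_{r-j}(m)$ such disks.*

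(Proof) The hyperplane of any move of such a disk contains $Z$. Hence these disks never lie in $Z$, and their moves form an essential play on $M/Z$. □

Consider an essential play with more than $D_r(m)$ disks, cut into consecutive *segments* of at most $m$ moves each. In every segment, one of the $D_r(m)+1$ smallest disks is unmoved. With two segments, Lemma 6 gives
$$D_r(2m)\le D_r(m)+1+2D_{r-1}(m). \tag{6}$$
Induction on $h$, applied to $D_r(2^h)+\frac12$, yields the explicit bound
$$D_r(2^h)\le\frac32\sum_{j=0}^{r-1}2^j\binom hj\qquad(r\ge1,\ h\ge0). \tag{7}$$

This halving argument follows Szegedy's idea. It gives the right order of magnitude but the wrong constant. To remove the factor $2$ in (6), we cut the play into many segments and use the interaction between neighboring ones.

**Lemma 7.** *Let $q,L\ge1$ be integers, and let an essential play be cut into segments $S_1,\dots,S_{2^q}$. Let $C_1,\dots,C_{2^q}$ be sets of pegs, any two of which are equal or disjoint. Call a disk* exposed *in $S_j$ if it stays outside $C_j$ throughout $S_j$. Suppose that for each $j$,*

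(a) *every disk that is not exposed in $S_j$ is unmoved in $S_j$,*

(b) *every disk moved in $S_j$ is among the $L$ smallest disks exposed in $S_j$.*

*Then there are at most $(q+3)L$ disks.*

(Proof) We process the disks from the smallest to the largest. Each segment starts with *budget* $L$ and is *live* while its budget is positive. Processing a disk lowers by one the budget of each live segment in which the disk is exposed. By (b), the disk about to be processed is moved only in live segments.

List the live segments in order, and divide the list into maximal *runs* having the same set $C_j$. Let $\beta(J)$ be the largest budget in a run $J$, and put
$$\Psi=\sum_J\bigl(2^{\beta(J)/L}-1\bigr). \tag{8}$$
Each term lies in $(0,1]$, so initially $\Psi\le2^q$.

Consider the next disk and two consecutive live segments $S_j,S_{j'}$. The disk lies on the same peg $w$ at the end of $S_j$ and at the start of $S_{j'}$. By (a), it is exposed in $S_j$ exactly when $w\notin C_j$, and in $S_{j'}$ exactly when $w\notin C_{j'}$. It is therefore exposed in all segments of a run or in none, and it is exposed in at least one of any two consecutive runs.

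Suppose that it is exposed in $x$ runs, and let $\Lambda$ be the sum of $2^{\beta(J)/L}$ over these runs. We have $x\ge1$ because the disk is moved, and there are at most $x+1$ other runs. Hence
$$\Lambda\ge2^{1/L},\qquad \Psi\le(\Lambda-x)+(x+1)=\Lambda+1. \tag{9}$$

Processing the disk lowers $\beta(J)$ by one for each of the $x$ runs. A run whose largest budget reaches zero contributes zero and disappears. Other runs may then merge, which replaces a sum of terms of (8) by their maximum. The new value $\Psi'$ thus satisfies $\Psi'\le\Psi-(1-2^{-1/L})\Lambda$. By (9),
$$\Psi'-1\le2^{-1/L}(\Psi-1),\qquad \Psi'\le\Psi-(2^{1/L}-1)\le\Psi-\frac{\ln2}{L}. \tag{10}$$

By the first inequality, $\Psi<2$ after $qL$ disks. Since $\Psi\ge0$, the second allows fewer than $2L/\ln2<3L$ further disks. □

**Theorem 8.** *For every fixed $r\ge1$, as $k\to\infty$,*
$$D_r(k)\le(1+o(1))\,\frac{(\log k)^{r-1}}{(r-1)!}. \tag{11}$$

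(Proof) We first show that for $r\ge3$ and $q,m\ge1$,
$$D_r(2^qm)\le D_r(m)+1+2^qD_{r-2}(m)+(q+3)\bigl(D_{r-1}(m)+1\bigr). \tag{12}$$

Cut an essential play into segments $S_1,\dots,S_{2^q}$ of at most $m$ moves each. We may assume that there are more than $D_r(m)+1$ disks. Call the $D_r(m)+1$ smallest ones *small* and the others *large*. In each $S_j$ choose an unmoved small disk, and let $C_j$ be the parallel class of its peg. By Lemma 6, every large disk moved in $S_j$ is exposed in $S_j$, and there are at most $D_{r-1}(m)$ of them.

Put $L=D_{r-1}(m)+1$. Call a large disk *exceptional* for $S_j$ if it is moved in $S_j$ and is not among the $L$ smallest large disks exposed in $S_j$.

Suppose that $S_j$ has an exceptional disk. Then those $L$ exposed disks exist, and at least one of them is unmoved in $S_j$. Its peg is a nonloop outside $C_j$, so together with the peg of the chosen small disk it spans a flat of rank two. All disks exceptional for $S_j$ are larger than these two disks. By Lemma 6, there are at most $D_{r-2}(m)$ of them.

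Delete the small disks and all disks that are exceptional for some segment. The remaining play satisfies the hypotheses of Lemma 7. This proves (12).

For $r=2$ use the same construction with $m=1$ and $L=1$. There are two small disks. Throughout $S_j$, the chosen small disk and the smallest exposed large disk, if there is one, lie on nonparallel nonloops. No hyperplane contains both pegs, so no larger disk is moved in $S_j$. Thus there are no exceptional disks, and Lemma 7 gives
$$D_2(2^q)\le q+5. \tag{13}$$

So (11) holds for $r=1,2$. Let $r\ge3$, assume (11) for smaller ranks, and fix $q$. Taking $m=2^h$ in (12), we get, as $h\to\infty$,
$$D_r(2^{h+q})-D_r(2^h)\le(q+3+o(1))\,\frac{h^{r-2}}{(r-2)!}.$$
Sum this over the multiples $h$ of $q$ below $\log k$. Since $D_r$ is nondecreasing,
$$D_r(k)\le\Bigl(1+\frac3q+o(1)\Bigr)\frac{(\log k)^{r-1}}{(r-1)!}.$$
As $q$ is arbitrary, (11) follows. □

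Theorem 8 and (5) give the upper bound in (1). Both (4) and (5) depend on $M$ only through $\rho$, so the proof of Theorem 1 is complete.

**Remark 3.** By Theorem 3(a), a game with at most $k$ distinct prices has at most $D_\rho(k)$ active rounds, however many players there are. For fixed $\rho$ this is $O(\log^{\rho-1}k)$.

## 6. Games with M-convex Costs

Let $f:\mathbb Z^W\to\mathbb R\cup\{+\infty\}$ have a nonempty effective domain $\mathrm{dom}(f)\subseteq\mathbb Z^W_{\ge0}$, and write $\chi_u$ for the $u$th unit vector. Recall from [11] that $f$ is *M-convex* if, for all $x,y\in\mathrm{dom}(f)$ and $u$ with $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ and
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v). \tag{14}$$
All vectors in $\mathrm{dom}(f)$ then have the same coordinate sum $r$, the *rank* of $f$. In particular, $\mathrm{dom}(f)$ is finite.

A *capacitated game of type $f$* is given by $(N,A,\sigma,p)$ as before. A strategy is now a set $P\subseteq A$ whose type vector $x_P=\sum_{a\in P}\chi_{\sigma(a)}$ lies in $\mathrm{dom}(f)$, and its cost is $f(x_P)+p(P)$. Configurations, Procedure(Round_Robin), and the number $R_f(n)$ are defined as in Section 2. Games of type $M$ arise when $f$ is zero on the incidence vectors of bases and infinite elsewhere.

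A function of rank one is always affine on its effective domain. In higher rank, this property decides whether convergence is fast.

**Theorem 9.** *Let $f$ be a fixed M-convex function of rank $r\ge1$ with $\mathrm{dom}(f)\subseteq\mathbb Z^W_{\ge0}$.*

(a) *If $f$ is affine on $\mathrm{dom}(f)$, then $R_f(n)\le(1+o(1))(\log n)^{r-1}/(r-1)!$.*

(b) *Otherwise $R_f(n)\ge\lfloor n/|W|\rfloor$ for every $n$.*

(Proof) (a) Let $P,Q$ be strategies and $b\in P\setminus Q$. If $Q\setminus P$ contains a resource $a$ of type $\sigma(b)$, then $P-b+a$ is a strategy. If not, then $x_P(\sigma(b))>x_Q(\sigma(b))$, and (14) provides $a\in Q\setminus P$ such that $P-b+a$ is a strategy. The strategies are thus the bases of a matroid of rank $r$ on $A$.

Absorb the linear part of $f$ into the prices, and add a common constant to keep them nonnegative. This does not change the dynamics. By (5), there are at most $D_r(rn)$ active rounds, and Theorem 8 applies.

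(b) Form a directed multigraph on $W$. For every $y$ and $u\ne v$ with $y+\chi_u,\,y+\chi_v\in\mathrm{dom}(f)$, include an arc from $u$ to $v$ with label $y$ and length $f(y+\chi_u)-f(y+\chi_v)$. Every label is nonnegative, and every arc has a reverse arc of opposite length.

Suppose that there is no negative cycle. Then there is $d\in\mathbb R^W$ such that every arc from $u$ to $v$ has length at least $d(u)-d(v)$, and the reverse arcs force equality. So $f(x)-\langle d,x\rangle$ is unchanged by single exchanges within $\mathrm{dom}(f)$. By (14) these exchanges connect $\mathrm{dom}(f)$. Hence $f$ is affine on $\mathrm{dom}(f)$, contrary to the assumption.

There is therefore a simple negative cycle $u_1,\dots,u_k,u_{k+1}=u_1$, with $k\le|W|$ and labels $y_1,\dots,y_k$. Since its length is negative, we can choose numbers $d(u_j)$ such that
$$f(y_j+\chi_{u_j})+d(u_j)<f(y_j+\chi_{u_{j+1}})+d(u_{j+1})\qquad(j=1,\dots,k). \tag{15}$$
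Adding a common constant, we may assume that these numbers are positive and that
$$2\min_j d(u_j)+\min_{\mathrm{dom}(f)}f>\max_j d(u_j)+\max_{\mathrm{dom}(f)}f. \tag{16}$$

Call a resource of type $u_j$ and price $d(u_j)$ *priced*. Divide the players into $k$ consecutive groups, each of size at least $T=\lfloor n/k\rfloor$. Each member of group $j$ starts with $r-1$ resources of price $0$ having type vector $y_j$, and with one priced resource of type $u_{j+1}$. The only free resource is a priced one of type $u_1$. By (16), no player ever takes a second priced resource. A player's only choice is whether to trade its priced resource for the free one.

By induction, in round $t\le T$ group $j$ is reached when the free resource has type $u_j$. The first $t-1$ members already hold a priced resource of this type and stay. By (15), the $t$th member trades and releases a priced resource of type $u_{j+1}$. The remaining members hold a priced resource of that type and stay. Thus rounds $1,\dots,T$ are active. □

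## 7. Concluding Remarks

For symmetric games with fixed prices and hard capacities, the one-round convergence on parallel links is the first case of a hierarchy. Under Procedure(Round_Robin), a connected matroid of rank $r$ requires asymptotically $(\log n)^{r-1}/(r-1)!$ rounds in the worst case, and the slow instances come from short solutions of a Tower of Hanoi puzzle.

The bound in Theorem 9(a) is attained in every rank, but not by every effective domain. For example, one round suffices when $f$ vanishes on all nonnegative vectors of sum $r$, since each player takes the $r$ cheapest available resources and the lowest free price never decreases. We have not determined the growth of $R_f(n)$ for each affine $f$ whose domain is not contained in $\{0,1\}^W$. We also do not know whether $R_f(n)=O(n)$ for every fixed M-convex function $f$.
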